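\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\J}{\mathcal J_{\infty,\mathrm{env}}}
\newcommand{\dd}{\mathrm d}

\begin{document}
\title{On the Converse Bounds for Estimating\\ the Average Mixing Time: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
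Judd and Esposito recently proved two lower bounds on the length of a stationary
trajectory needed to estimate the average mixing time of a Markov chain. We give a
short, self-contained proof of both, for the same chains, over the full parameter
ranges, and with better constants. The first bound follows from concavity of a
log-likelihood and the central limit theorem. The second follows from one
second-moment identity for the observed trajectory, applied to one coefficient at
a time. No binomial point estimates, auxiliary experiments or Poissonisation are
needed, and moment-matching priors are given explicitly.
\end{abstract}

\section{Introduction}

Consider an ergodic Markov kernel $P$ on a finite set, with stationary law $\pi$,
and put $d_x(t):=\|P^t(x,\cdot)-\pi\|_{\TV}$. The worst-case mixing time $\tmix$
is the first $t$ at which $\max_xd_x(t)\leq1/4$. Replacing the maximum by a
stationary average gives the $\beta$-mixing coefficient and the average mixing time,
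\[
 \beta(t):=\sum_x\pi(x)d_x(t),\qquad
 \tmix^\sharp(\xi):=\min\{t\geq0:\beta(t)\leq\xi\}.
\]
An estimate of $\tmix^\sharp(\xi)$ is correct to accuracy $\epsilon$ if it falls in
\[
 I_P(\xi,\epsilon):=
 \bigl[\tmix^\sharp(\xi(1+\epsilon)),\ \tmix^\sharp(\xi(1-\epsilon))\bigr].
\]
The size of the problem is measured by the effective support of the pair laws
$Q^{(s)}(x,y):=\pi(x)P^s(x,y)$, namely
\[
 \J:=\max_{1\leq s\leq\tmix^\sharp(\xi(1-\epsilon))}
 \Bigl(\sum_{x,y}\sqrt{Q^{(s)}(x,y)}\Bigr)^2 .
\]

Up to logarithmic factors, the estimator of \citet{WA} is correct with probability
$1-\delta$ once the trajectory has length of order
$\tmix(\xi\epsilon)^{-2}\max\{\J,\log(1/\delta)\}$. \citet{JE} proved two
converses, of orders
\begin{equation}
 \frac{\tmix}{(\xi\epsilon)^2}\log\frac1{4\delta}
 \qquad\text{and}\qquad
 \frac{\tmix}{\epsilon^2}\max\Bigl\{\frac{\J}{\log\J},\ \log\frac1{4\delta}\Bigr\}.
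 \label{eq:rates}
\end{equation}
The first holds for all $\xi,\epsilon\leq1/4$, and the second for $\xi=1/20$ and
small $\epsilon$. We reprove both. The hard chains are theirs, and we replace the
three technical parts of their analysis.

\begin{enumerate}
\item The first converse rests on a lower bound for the slope of the distance
between $k$ biased and $k$ fair signs. The original proof tracks the optimal
lattice threshold, identifies the slope with a binomial point probability, and
estimates that probability by Robbins' formula. We write the slope as the mean of
a nonnegative variable that is at least $\sqrt k$ with constant probability
(Proposition~\ref{prop:slope}).

\item The second converse rests on the closeness of two mixtures of path laws.
The original proof makes the coefficients act independently by passing to a
marked experiment, Poissonising, reducing to counts and de-Poissonising. This
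independence is not needed. We change the prior of one coefficient at a time and
bound each change on the trajectory itself, using an identity
(Lemma~\ref{lem:cross}) that also gives the confidence term.

\item The original priors are imported from the duality theory of best polynomial
approximation, together with Bernstein's bound for $|x|$. Our argument accepts
those priors, but two Fej\'er kernels serve equally well (Lemma~\ref{lem:priors}).
\end{enumerate}

\section{Related Work}

Estimation of the worst-case mixing time from one trajectory was studied by
\citet{Hsu} and \citet{WK}. The average mixing time is due to \citet{MS}, and its
estimation to \citet{WA}. The closest work is \citet{JE}. From it we take both
families of chains, their calibration, the formulae for their mixing coefficients
and scales, and the plan of integrating a slope bound. Everything we use from that
paper is proved again below. Its authors credit \citet{LT} with inspiring the
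register.

Lower bounds for nonsmooth functionals through moment-matching priors go back to
\citet{LNS} and \citet{CL}. See \citet{VV}, \citet{WY} and \citet{JHW} for
discrete distributions, where Poissonisation is the customary tool. Our
replacements also have classical sources. The $\chi^2$ form of the two-point
method is standard \citep{Tsy}. Cross moments of likelihood ratios are the basis
of the method of \citet{IS}, and were used for paired perturbations by
\citet{Pan}; a Poisson version appears in \citet{JE}. Changing one coordinate at a
time is Lindeberg's replacement trick, also known as the hybrid argument.
Lemma~\ref{lem:priors} recasts, in terms of probability measures, the classical
proof by de la Vall\'ee Poussin means \citep{Nat} of the lower bound of
\citet{Ber}.

\section{Definitions and notation}

The data are $m\geq1$ consecutive states of the stationary chain, with law
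$\Prob_P^{(m)}$. An estimator $\widehat t$ has \emph{risk at most $\delta$} on a
class of kernels if $\Prob_P^{(m)}\{\widehat t\notin I_P(\xi,\epsilon)\}\leq\delta$
for every $P$ in the class. Randomised estimators are allowed, since adjoining an
independent seed changes neither likelihood ratios nor total-variation distances.
We write $t_{\mathrm{mix},P}$, $\beta_P$ and $\J(P)$ when the kernel needs naming,
and $x_+:=\max\{x,0\}$. A \emph{sign} is a $\{-1,+1\}$-valued random variable.

We use two textbook theorems. By the central limit theorem for triangular arrays,
if $S$ is a sum of $k$ independent signs of mean $a_k\to0$, then
$(S-ka_k)/\sqrt k$ converges in law to a standard normal variable, whose
distribution function we denote by $\Phi$. By Hoeffding's inequality, an average
of $M$ independent $[0,1]$-valued variables deviates from its mean by at least
$u$, in a given direction, with probability at most $e^{-2Mu^2}$.

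\section{Formal results}

All the kernels below are finite, irreducible and aperiodic, hence uniformly
ergodic. They are also doubly stochastic, so $\pi$ is always uniform.

\subsection{Delayed-register chain}

For $a\in[0,1)$, the kernel $P^{\rm dr}_{k,a}$ on $\{-1,+1\}^k$ makes the move
\[
 (x_1,\ldots,x_k)\longmapsto(x_2,\ldots,x_k,x_1E),
\]
where $E$ is a fresh sign of mean $a$. Let $B_k(a)$ be the total-variation distance
between the laws of $k$ independent signs of mean $a$ and of $k$ independent fair
signs. Let $a_0$ and $a_1$ be the first points at which $B_k$ reaches
$\xi(1-\epsilon)$ and $\xi(1+2\epsilon)$ respectively, and set
$P_i^{\rm dr}:=P^{\rm dr}_{k,a_i}$.

\begin{theorem}[Delayed register]
\label{thm:register}
There is a universal $K_0$ such that the following holds for all $k\geq K_0$ and
$0<\xi,\epsilon,\delta\leq1/4$. If some estimator has risk at most $\delta$ on
$\{P_0^{\rm dr},P_1^{\rm dr}\}$, then
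\[
 m-1\geq\frac{t_{\mathrm{mix},P_i^{\rm dr}}}{900\,\xi^2\epsilon^2}
 \log\frac1{4\delta},\qquad i\in\{0,1\}.
\]
For both chains, $\tmix$ and $\tmix^\sharp(\xi)$ lie in $[k,2k]$.
\end{theorem}

\subsection{Rare-refresh checkerboard chain}

In this subsection the threshold is $\xi_0:=1/20$.

\begin{assumption}
\label{asm:1}
$R\geq100$ is a multiple of ten, $D\geq64$ is a multiple of eight, and
$0<\epsilon\leq1/4$.
\end{assumption}

Put $q:=1/R$, $d:=D/2$, $M:=D^2/32$ and $\ell:=2\lceil2\log(40M)\rceil$. Cut a
$d\times d$ matrix into $2M$ blocks of size $2\times2$, indexed by $\alpha$. For
$\theta\in(-1,1)^{2M}$, define $K_\theta$ blockwise, and the \emph{checkerboard
kernel} $P_\theta$, by
\[
 K_\theta\big|_\alpha:=\frac1d
 \begin{pmatrix}1+\theta_\alpha&1-\theta_\alpha\\
                1-\theta_\alpha&1+\theta_\alpha\end{pmatrix},
 \qquad
 P_\theta:=\begin{pmatrix}(1-q)I_d&qK_\theta\\ qU_d&(1-q)I_d\end{pmatrix},
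\]
where every entry of $U_d$ is $1/d$. The $D$ states thus form a left and a right
region. The chain moves only at a \emph{refresh}, which has probability $q$ and
carries it to the other region. We shall see that every checkerboard kernel satisfies
\begin{equation}
 \begin{gathered}
 R<\tmix\leq4R,\qquad 2R<\tmix^\sharp(\xi_0)\leq5R,\\
 D^2\bigl(1-\xi_0(1-\epsilon)\bigr)^2\leq\J\leq D^2.
 \end{gathered}
 \label{eq:scales}
\end{equation}

Call two laws $\nu_0,\nu_1$ on $[-1,1]$ a \emph{matched pair} if their moments
agree up to degree $\ell$ and their \emph{gap} satisfies
\[
 \gamma:=\int z_+\,(\nu_1-\nu_0)(\dd z)\geq\frac1{4\pi\ell}.
\]
Lemma~\ref{lem:priors} exhibits such a pair.

\begin{assumption}
\label{asm:2}
Assumption~\ref{asm:1} holds, and $\nu_0,\nu_1$ is a matched pair with
$M\gamma^2\geq8\log80$ and $\epsilon\leq\gamma/1200$.
\end{assumption}

For any matched pair, these two inequalities hold once $D$ exceeds a universal
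constant and $\epsilon\leq6\cdot10^{-5}/\ell$. The checkerboard kernels $P_0,P_1$
and the classes $\mathcal P_0,\mathcal P_1$ in the next statements are specified
in Subsections~\ref{sec:common} and~\ref{sec:varying}.

\begin{theorem}[Common coefficient]
\label{thm:common}
Let Assumption~\ref{asm:1} hold and let $0<\delta\leq1/4$. If some estimator has
risk at most $\delta$ on $\{P_0,P_1\}$, then, for every checkerboard kernel $P$,
\[
 m-1\geq\frac{t_{\mathrm{mix},P}}{72\,\epsilon^2}\log\frac1{4\delta}.
\]
\end{theorem}

\begin{theorem}[Varying coefficients]
\label{thm:varying}
Let Assumption~\ref{asm:2} hold and let $0<\delta\leq19/40$. If some estimator has
risk at most $\delta$ on $\mathcal P_0\cup\mathcal P_1$, then, for every
checkerboard kernel $P$,
\[
 m-1\geq2\cdot10^{-8}\,\frac{t_{\mathrm{mix},P}\,\J(P)}{\epsilon^2\log\J(P)}.
\]
\end{theorem}

\begin{corollary}[Combined converse]
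\label{cor:combined}
Let Assumption~\ref{asm:2} hold and let $0<\delta\leq1/4$. If some estimator has
risk at most $\delta$ on
$\mathcal C:=\{P_0,P_1\}\cup\mathcal P_0\cup\mathcal P_1$, then
\[
 m-1\geq\sup_{P\in\mathcal C}\frac{t_{\mathrm{mix},P}}{\epsilon^2}
 \max\Bigl\{2\cdot10^{-8}\frac{\J(P)}{\log\J(P)},\ \frac1{72}\log\frac1{4\delta}\Bigr\}.
\]
\end{corollary}

\begin{remark}
These four statements imply Theorems 4.1--4.3 and Corollary 4.4 of \citet{JE},
for exactly the classes considered there. Appendix~\ref{app:constants} compares
the hypotheses and constants.
\end{remark}

\section{Overview of techniques}

This section proves the theorems from four lemmas and one proposition, whose
proofs are in Appendix~\ref{app:proofs}. Each bound uses the event
$A:=\{\widehat t>s\}$ at a suitable lag $s$. Since $\beta_P$ is nonincreasing,
risk at most $\delta$ at $P$ gives
\begin{equation}
 \begin{aligned}
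 \beta_P(s)\leq\xi(1-\epsilon)&\ \Longrightarrow\ \Prob_P^{(m)}(A)\leq\delta,\\
 \beta_P(s)>\xi(1+\epsilon)&\ \Longrightarrow\ \Prob_P^{(m)}(A)\geq1-\delta.
 \end{aligned}
 \label{eq:test}
\end{equation}
Suppose that $P$ is of the first kind, $P'$ is of the second, and
$\Lambda=\dd\Prob_{P'}^{(m)}/\dd\Prob_P^{(m)}$. By Cauchy--Schwarz,
$(1-\delta)^2\leq(\E_P[\Lambda\one_A])^2\leq\delta\,\E_P\Lambda^2$. For
$\delta\leq1/2$ this yields
\begin{equation}
 \E_P\Lambda^2\geq\frac1{4\delta}.
 \label{eq:twopoint}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:register}}

\begin{lemma}
\label{lem:register}
For $P^{\rm dr}_{k,a}$ and every state $x$, we have $d_x(t)\geq1/2$ for $t<k$,
and $d_x(jk)=B_k(a^j)$ for $j\geq1$.
\end{lemma}

\begin{proposition}
\label{prop:slope}
For all sufficiently large $k$, we have $B_k(k^{-1/2})>3/8$ and
\[
 \frac{\sqrt k}{7}\leq\frac{B_k(a')-B_k(a)}{a'-a}\leq2\sqrt k,
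 \qquad 0\leq a<a'\leq k^{-1/2}.
\]
\end{proposition}

Choose $K_0\geq441$ large enough for the proposition. Since $B_k(0)=0$ and
$\xi(1+2\epsilon)\leq3\xi/2\leq3/8$, we obtain
\[
 a_0<a_1<\frac1{\sqrt k},\qquad
 a_1\leq\frac{21\xi}{2\sqrt k},\qquad
 a_1-a_0\leq\frac{21\xi\epsilon}{\sqrt k}.
\]
For both chains, $d_x(2k)=B_k(a_i^2)\leq2\sqrt k\,a_i^2\leq2a_i\leq\xi$. Together
with Lemma~\ref{lem:register}, this places both mixing times in $[k,2k]$.

At lag $k$ the two mixing coefficients equal $\xi(1-\epsilon)$ and
$\xi(1+2\epsilon)$, so \eqref{eq:twopoint} applies. Observing the trajectory is
equivalent to observing its uniform initial state and the $m-1$ independent signs
$E$. Hence
\[
 \frac1{4\delta}\leq\Bigl(1+\frac{(a_1-a_0)^2}{1-a_0^2}\Bigr)^{m-1}
 \leq\exp\Bigl\{\frac{441\,\xi^2\epsilon^2(m-1)}{k-1}\Bigr\}.
\]
The theorem follows because $(k-1)/441\geq2k/900$. \qed

\subsection{Proof of Corollary~\ref{cor:combined}}

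Theorems~\ref{thm:common} and~\ref{thm:varying} hold for every checkerboard kernel
$P$, so the corollary follows from them by taking a maximum. To prove them, write
$\eta:=\epsilon/20$, and let $n:=(m-1)/R$ be the expected number of refreshes.

\subsubsection{Mixing coefficient and likelihood ratios}

For $t\geq1$, set $r_t:=(1-q)^t$, $p_t:=(1-2q)^t$, $w_t:=tq(1-q)^{t-1}$ and
\[
 b_t:=r_t\Bigl(1-\frac1d\Bigr)+\frac{p_t}{2d},\qquad
 g_t(v):=\Bigl(w_t|v|-\frac{p_t}2\Bigr)_+ .
\]

\begin{lemma}
\label{lem:profile}
For $P_\theta$ and every state $x$, we have $b_t\leq d_x(t)\leq b_t+w_t/2$.
Moreover,
\[
 \beta_{P_\theta}(t)=b_t+\frac1{8M}\sum_{\alpha=1}^{2M}g_t(\theta_\alpha).
\]
\end{lemma}

The inequalities $e^{-u/(1-u)}\leq1-u\leq e^{-u}$, with $q\leq0.01$ and $d\geq32$,
give at $t=yR$
\begin{equation}
 \begin{aligned}
 e^{-y/0.99}&\leq r_t\leq e^{-y},&\qquad e^{-2y/0.98}&\leq p_t\leq e^{-2y},\\
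 yr_t&\leq w_t\leq yr_t/0.99,&\tfrac{31}{32}r_t&\leq b_t\leq r_t.
 \end{aligned}
 \label{eq:numerics}
\end{equation}
Thus $d_x(R)>0.35$, $d_x(2R)>0.12$, $d_x(4R)<0.06$ and $d_x(5R)<0.03$, which is
the first line of \eqref{eq:scales}. For the second line, $\beta(s)$ is the
distance from $Q^{(s)}$ to the uniform law on pairs, so
\[
 1-\beta(s)=\sum_{x,y}\min\{Q^{(s)}(x,y),D^{-2}\}
 \leq\frac1D\sum_{x,y}\sqrt{Q^{(s)}(x,y)}\leq1.
\]
Use the upper bound at every lag and the lower bound at
$s=\tmix^\sharp(\xi_0(1-\epsilon))$.

The next lemma is the only fact about path laws that either theorem needs.

\begin{lemma}[Cross moments]
\label{lem:cross}
Let $\theta,\theta+u,\theta+v\in(-1,1)^{2M}$, and write
$\Lambda_u:=\dd\Prob^{(m)}_{P_{\theta+u}}/\dd\Prob^{(m)}_{P_\theta}$. There are
numbers $0\leq\lambda_j\leq n^j/j!$, depending only on $m$ and $R$, such that
\[
 \E_{P_\theta}[\Lambda_u\Lambda_v]=\sum_{j\geq0}\lambda_j\langle u,v\rangle^j,
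 \qquad
 \langle u,v\rangle:=\frac1{2M}\sum_{\alpha=1}^{2M}
 \frac{u_\alpha v_\alpha}{1-\theta_\alpha^2}.
\]
\end{lemma}

\subsubsection{Common-coefficient checkerboard}
\label{sec:common}

Take $s=33R/10$ and drop the subscript $s$. By \eqref{eq:numerics},
\[
 0.0345<b<0.037,\qquad w>0.117,\qquad p<0.002.
\]
When all coefficients equal $c\geq0$, Lemma~\ref{lem:profile} gives
$\beta(s)=b+(wc-p/2)_+/4$. As $c$ runs from $0$ to $1$, this rises from below
$0.037$ to above $0.0635$. Since $\eta\leq1/80$, it takes the values $\xi_0-\eta$
and $\xi_0+21\eta/20$ at unique points $c_0<c_1$ of $(0,1)$. Let $P_0$ and $P_1$
be the corresponding kernels. Then
\[
 c_0<\frac{4(\xi_0-b)+p/2}{w}<0.54,\qquad
 c_1-c_0=\frac{0.41\epsilon}{w}<3.51\epsilon.
\]
By \eqref{eq:twopoint} and Lemma~\ref{lem:cross},
\[
 \frac1{4\delta}\leq\exp\Bigl\{n\frac{(c_1-c_0)^2}{1-c_0^2}\Bigr\}
 \leq e^{18n\epsilon^2}.
\]
Since $m-1=nR\geq n\,t_{\mathrm{mix},P}/4$, this proves
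Theorem~\ref{thm:common}. \qed

\subsubsection{Varying-coefficient checkerboard}
\label{sec:varying}

We first record that matched pairs exist. Let $F_L$ be the Fej\'er law on
$[-\pi,\pi]$, with density $(2\pi L)^{-1}|\sum_{j=0}^{L-1}e^{ij\varphi}|^2$.

\begin{lemma}[Explicit priors]
\label{lem:priors}
Let $\nu_0$ be the law of $\sin\varphi$ when $\varphi$ equals $0$ with probability
$1/2$ and is otherwise drawn from $F_\ell$. Let $\nu_1$ be the law of
$\sin\varphi$ when $\varphi\sim F_{2\ell}$. Then $\nu_0,\nu_1$ is a matched pair.
\end{lemma}

\paragraph{The two classes.}
Work under Assumption~\ref{asm:2}, now with $s=16R/5$. By \eqref{eq:numerics},
\[
 0.038<b<0.041,\qquad w>0.126,\qquad 0.0014<p<0.002.
\]
Put $\tau:=p/(2w)<0.01$ and $h:=32\eta/(w\gamma)$. The condition
$\epsilon\leq\gamma/1200$ gives $wh\leq1/750<p$, that is, $h<2\tau$. For
$|z|\leq1$ we therefore have $\tau+hz\in(-\tau,3\tau)$, and so
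$g(\tau+hz)=whz_+$.

Let $\zeta:=\frac12\int z_+\,(\nu_0+\nu_1)(\dd z)$, and let $c\in(0,1)$ solve
$g(c)=8(\xi_0-b)-wh\zeta$. A solution exists because the right-hand side lies in
$(0.07,0.096)$, while $g(0)=0$ and $g(1)>0.125$. For
$\boldsymbol z\in[-1,1]^M$, let $P_{\boldsymbol z}$ be the checkerboard kernel
with coefficients $(\tau+hz_1,\ldots,\tau+hz_M,c,\ldots,c)$.
Lemma~\ref{lem:profile} gives
\begin{equation}
 \beta_{P_{\boldsymbol z}}(s)=\xi_0+\frac{4\eta}{\gamma}
 \Bigl(\frac1M\sum_{\alpha=1}^M(z_\alpha)_+-\zeta\Bigr).
 \label{eq:split}
\end{equation}
Define
\begin{align*}
 \mathcal P_0&:=\{P_{\boldsymbol z}:\boldsymbol z\in(\supp\nu_0)^M,\
   \beta_{P_{\boldsymbol z}}(s)\leq\xi_0-\eta\},\\
 \mathcal P_1&:=\{P_{\boldsymbol z}:\boldsymbol z\in(\supp\nu_1)^M,\
   \beta_{P_{\boldsymbol z}}(s)>\xi_0+\eta\}.
\end{align*}
The bracket in \eqref{eq:split} has mean $-\gamma/2$ under $\nu_0^{\otimes M}$ and
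$\gamma/2$ under $\nu_1^{\otimes M}$. Under $\nu_i^{\otimes M}$, the event
$P_{\boldsymbol z}\notin\mathcal P_i$ thus requires a one-sided deviation of at
least $\gamma/4$. By Hoeffding's inequality, its probability is at most
$e^{-M\gamma^2/8}\leq1/80$.

\paragraph{Changing one coefficient at a time.}
For $0\leq\alpha\leq M$, let $\mathbb H_\alpha$ be the law of the trajectory when
the coordinates of $\boldsymbol z$ are drawn independently, the first $\alpha$
from $\nu_1$ and the others from $\nu_0$. By \eqref{eq:test},
\[
 \mathbb H_M(A)-\mathbb H_0(A)\geq1-2\delta-\frac2{80}\geq\frac1{40}.
\]
Hence $\mathbb H_\alpha(A)-\mathbb H_{\alpha-1}(A)\geq1/(40M)\geq e^{-\ell/4}$ for
some $\alpha$. This difference is an average over the coordinates other than
$z_\alpha$, whose joint law is the same in both terms. We may therefore fix those
coordinates so that
\[
 \E_{P_\theta}\Bigl[\one_A\int\Lambda_{u(z)}\,(\nu_1-\nu_0)(\dd z)\Bigr]
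 \geq e^{-\ell/4}.
\]
Here $\theta$ is the resulting coefficient vector with $\theta_\alpha=\tau$, and
$u(z)$ equals $hz$ in coordinate $\alpha$ and zero elsewhere. Note that
$\langle u(z),u(z')\rangle=\kappa zz'$, where $\kappa:=h^2/\{2M(1-\tau^2)\}$.
Cauchy--Schwarz, Lemma~\ref{lem:cross} and the matching of moments now give
\begin{align*}
 e^{-\ell/2}
 &\leq\frac14\,\E_{P_\theta}\Bigl(\int\Lambda_{u(z)}\,(\nu_1-\nu_0)(\dd z)\Bigr)^2
 =\frac14\sum_{j\geq0}\lambda_j\kappa^j\Bigl(\int z^j\,(\nu_1-\nu_0)(\dd z)\Bigr)^2\\
 &\leq\sum_{j>\ell}\frac{(n\kappa)^j}{j!}
 \leq e^{-\ell}\sum_{j\geq0}\frac{(en\kappa)^j}{j!}=e^{en\kappa-\ell}.
\end{align*}
In the first step the integral has mean zero, so $\one_A$ was replaced by
$\one_A-\frac12$.

We conclude that $n\geq\ell/(2e\kappa)$. Substituting $h=1.6\,\epsilon/(w\gamma)$,
$w>0.126$, $\tau<0.01$ and $\gamma\geq1/(4\pi\ell)$ gives
\[
 m-1\geq\frac{RM\ell(1-\tau^2)w^2\gamma^2}{2.56\,e\,\epsilon^2}
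 \geq\frac{RM}{70000\,\ell\,\epsilon^2}.
\]
Finally, $M=D^2/32$ and $\ell\leq4\log(1.25D^2)+2\leq5\log D^2$. Since $x/\log x$
increases for $x>e$, \eqref{eq:scales} gives
$RM/\ell\geq t_{\mathrm{mix},P}\,\J(P)/\{640\log\J(P)\}$. As
$640\cdot70000<5\cdot10^7$, Theorem~\ref{thm:varying} follows. \qed

\section{Discussion}

Both converses reduce to second moments of likelihood ratios of the observed
trajectory. Changing one coefficient at a time costs a factor $M$. This is
harmless because matching order $\log M$ moments makes each change polynomially
small in $M$. The rates \eqref{eq:rates} are unchanged, and we do not address the
question of \citet{JE} whether the effective-support bound can be made uniform in
the threshold and the accuracy.

\appendix

\section{Proofs of Lemmas and Propositions}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:register}]
Each state has two predecessors, with transition probabilities $(1\pm a)/2$, so
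the uniform law is stationary. At a time $t<k$ the first coordinate equals
$x_{t+1}$, an event of stationary probability $1/2$. At time $jk$ the state is
$(x_1W_1,\ldots,x_kW_k)$, where the $W_i$ are products of disjoint sets of $j$
fresh signs. The $W_i$ are therefore independent signs of mean $a^j$. In
particular, every state is reachable in exactly $k$ steps. Coordinatewise
multiplication by $x$ is a bijection preserving the uniform law, so
$d_x(jk)=B_k(a^j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slope}]
Under $\Prob_a$, let $Z_1,\ldots,Z_k$ be independent signs of mean $a$, with sum
$S$. Put $f_a:=\dd\Prob_a/\dd\Prob_0=\prod_i(1+aZ_i)$. The function
$a\mapsto\log f_a$ vanishes at $0$, is strictly concave, and has derivative
$(S-ka)/(1-a^2)$. Comparing its chord with its tangents at $0$ and at $a$ gives
\begin{equation}
 \frac{a(S-ka)}{1-a^2}<\log f_a<aS,\qquad 0<a<1.
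 \label{eq:concave}
\end{equation}
The function $B_k(a)=\E_0(1-f_a)_+$ is continuous and piecewise polynomial.
Outside a finite set of values of $a$,
\[
 B_k'(a)=\frac{\E_a\bigl[(ka-S)\one\{f_a<1\}\bigr]}{1-a^2}.
\]
By the left half of \eqref{eq:concave}, the integrand is nonnegative. Now let
$0<a\leq k^{-1/2}$, with $k\geq2$. If $ka-S\geq\sqrt k$, then $S\leq0$, and so
$f_a<1$ by the right half of \eqref{eq:concave}. Since $S$ has variance
$k(1-a^2)$, it follows that
\[
 \sqrt k\;\Prob_a\{ka-S\geq\sqrt k\}\leq B_k'(a)
 \leq\frac{\E_a|S-ka|}{1-a^2}\leq2\sqrt k.
\]
The central limit theorem applies along every sequence $a_k\in[0,k^{-1/2}]$.
Hence the probability on the left tends to $\Phi(-1)>0.158>1/7$, uniformly in $a$.
Integrating gives the slope bounds. Finally, at $a=k^{-1/2}$,
\[
 B_k(a)\geq\Prob_a\{S>\sqrt k/2\}-\Prob_0\{S>\sqrt k/2\}
 \longrightarrow\Phi(\tfrac12)-\Phi(-\tfrac12)>0.38>\tfrac38.\qedhere
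\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
The number of refreshes in $t$ steps is zero with probability $r_t$, one with
probability $w_t$, and even with probability $(1+p_t)/2$. Condition on this
number. A right-to-left refresh makes the state uniform within its region, and
later refreshes preserve this because $K_\theta$ is doubly stochastic. The final
state is thus uniform within its region unless there was no refresh, or a single
one from left to right. Consequently,
\[
 P_\theta^t(x,y)-\frac1D=
 \begin{cases}
 b_t,&y=x,\\
 (p_t/2-r_t)/d,&y\neq x\text{ in the same region},\\
 -p_t/(2d),&x\text{ right, }y\text{ left},\\
 (\pm w_t\theta_\alpha-p_t/2)/d,&x\text{ left, }y\text{ right},
 \end{cases}
\]
where in the last case $K_\theta(x,y)=(1\pm\theta_\alpha)/d$. The distance
$d_x(t)$ is the sum over $y$ of the positive parts, and the two middle cases are
negative. So $d_x(t)=b_t$ for a right state. For a left state, each of the $d/2$
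blocks meeting row $x$ adds $g_t(\theta_\alpha)/d\in[0,w_t/d]$. Each block meets
two rows, and $2/(Dd)=1/(8M)$, which gives the formula for $\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Condition on the initial region and on the refresh times, whose joint law does not
depend on the coefficients. They determine the number $N$ of left-to-right
refreshes. Every stay in the left region begins at a uniform state independent of
the past, by stationarity or by $U_d$. The $N$ left-to-right transitions are
therefore conditionally independent, each with law $K_\theta(x,y)/d$. Under this
law the block $\alpha$ is uniform, and the sign $\sigma=\pm1$ of the entry within
the block has probability $(1+\sigma\theta_\alpha)/2$.

No other transition depends on the coefficients, so $\Lambda_u$ is the product,
over these $N$ transitions, of $1+u_\alpha Y$ with
$Y:=\sigma/(1+\sigma\theta_\alpha)$. Given $\alpha$, the variable $Y$ has mean $0$
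and second moment $1/(1-\theta_\alpha^2)$. Hence
\[
 \E_{P_\theta}[\Lambda_u\Lambda_v]=\E\bigl(1+\langle u,v\rangle\bigr)^N
 =\sum_{j\geq0}\E\binom Nj\,\langle u,v\rangle^j .
\]
Since $N$ is at most the total number of refreshes, which is
$\operatorname{Bin}(m-1,q)$, we have
$\lambda_j:=\E\binom Nj\leq\binom{m-1}{j}q^j\leq n^j/j!$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:priors}]
Expanding the square in the density shows that $\E e^{ij\varphi}=(1-|j|/L)_+$
under $F_L$. The $j$th Fourier coefficients of the two laws of $\varphi$ thus
differ by
\[
 \Delta_j:=\frac12+\frac12\Bigl(1-\frac{|j|}{\ell}\Bigr)_+
 -\Bigl(1-\frac{|j|}{2\ell}\Bigr)_+ .
\]
This is nonnegative, vanishes for $|j|\leq\ell$, and equals $1/2$ for
$|j|\geq2\ell$. Since $\sin^j\varphi$ is a trigonometric polynomial of degree $j$,
the moments of $\nu_0$ and $\nu_1$ agree up to degree $\ell$. Using
$z_+=(z+|z|)/2$ and the absolutely convergent Fourier series
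$|\sin\varphi|=\frac2\pi-\frac4\pi\sum_{j\geq1}\frac{\cos2j\varphi}{4j^2-1}$,
we get
\[
 \gamma=\frac2\pi\sum_{j\geq1}\frac{\Delta_{2j}}{4j^2-1}
 \geq\frac1{4\pi}\sum_{j\geq\ell}\frac1{j^2}\geq\frac1{4\pi\ell}.\qedhere
\]
\end{proof}

\section{Comparison of constants}
\label{app:constants}

This appendix is not used in the proofs. It checks that our statements contain
those of \citet{JE}. Theorems~\ref{thm:register} and~\ref{thm:common} concern the
same pairs of chains as their Theorems 4.1 and 4.2, with $900$ in place of
$48\pi e^{34}$ and $72$ in place of $1320$.

For their Theorem 4.3 and Corollary 4.4, let $\gamma_j$ be the uniform distance on
$[-1,1]$ from $|z|$ to the polynomials of degree at most $j$, and let
$a_\star:=\inf_{j\geq1}j\gamma_j$. Their classes are those of
Subsection~\ref{sec:varying}, built from priors whose moments agree up to degree
$\ell$ and whose gap is $\gamma_\ell$ \citep[Lemma~1]{CL}. Their hypotheses include
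\[
 M\geq\frac{8\log80}{a_\star^2}\,\ell^2,\qquad
 \epsilon\leq\frac{20e^{-320/49}}{128}\,\frac{a_\star}{\ell},
\]
and their constant in the effective-support term is
\[
 \frac{5c_{\rm inf}}8=\frac58\cdot
 \frac{\{(16/5)e^{-320/99}\}^2(1-10^{-4})}{2^{15}e}\,a_\star^2 .
\]

For the pair in Lemma~\ref{lem:priors} and any polynomial $f$ of degree at most
$\ell$,
\[
 \frac1{2\pi\ell}\leq\int(|z|-f(z))\,(\nu_1-\nu_0)(\dd z)
 \leq2\max_{|z|\leq1}\bigl||z|-f(z)\bigr|.
\]
Hence $\gamma_\ell\geq1/(4\pi\ell)$, so their priors form a matched pair. Since
$a_\star/\ell\leq\gamma_\ell$, their hypotheses give $M\gamma_\ell^2\geq8\log80$
and $\epsilon\leq\gamma_\ell/4000$, and so imply Assumption~\ref{asm:2}.

The polynomial $z^2+1/8$ shows that $a_\star\leq2\gamma_2\leq1/4$. Therefore
$5c_{\rm inf}/8<10^{-8}$, which is smaller than our $2\cdot10^{-8}$. The same bound
places their accuracy range inside $\epsilon\leq6\cdot10^{-5}/\ell$. For large $D$,
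the explicit priors of Lemma~\ref{lem:priors} thus cover that whole range as well.

\end{document}
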